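\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ese}{Example}

\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Upd}{\mathrm{Upd}}
\newcommand{\Sol}{\mathrm{Sol}}

\begin{document}

\title{A Complexity Dichotomy for Linear Skeletons of U-Datalog Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In U-Datalog a derivation counts only if the insertions and deletions that it collects are consistent. This test makes query answering NP-hard for some fixed programs, and we ask which ways of combining recursion with updates are responsible. The skeleton of a program is what remains when its extensional conditions and negated atoms are removed. For linear skeletons, with predicates of any arity, we prove a dichotomy: either the answers of every stratified program with that skeleton are computable in polynomial time, or some negation-free program with that skeleton has an NP-complete answer problem. A finite obstruction, called a switch, separates the two cases, and one algorithm handles all skeletons without a switch. We leave open whether the existence of a switch is decidable. For arbitrary skeletons we prove a coarser but decidable dichotomy, in which programs may add arguments to intensional predicates. Its tractable side covers the execution of the whole transaction.
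\end{abstract}

\section{Introduction}

In a rule-based update language, one rule can both select data and request changes to them. Under a deferred semantics the requests are collected during query evaluation and carried out afterwards. U-Datalog \cite{MBM} is a small language of this kind. It adds to Datalog the update atoms $+p(\tilde X)$ and $-p(\tilde X)$, and it discards every derivation that asks to insert and to delete the same fact. Bertino, Catania and Gori \cite{BCG} extended it with stratified negation, where $\neg B$ holds if $B$ has no consistent derivation. Thus both positive and negative goals rest on one problem: finding a derivation whose updates do not conflict.

This problem is a relative of finding a path that avoids forbidden pairs, which is NP-complete \cite{GMO}. U-Datalog therefore does not inherit the polynomial data complexity of Datalog, unless $\mathrm{P}=\mathrm{NP}$. The static analysis of \cite{BC} detects whether conflicts between updates can arise. Our question is when the conflicts that do arise make evaluation hard.

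For individual programs there is no dichotomy, since every problem in NP is represented (Proposition \ref{prop:rich}). We classify instead the {\em skeleton} of a program, which consists of its heads, its update atoms and its positive intensional subgoals. The conditions that select the data are left arbitrary. We prove two results.

\begin{itemize}
\item Let $S$ be a linear skeleton. If $S$ has no {\em switch}, the answers of every stratified program with skeleton $S$ are computable in polynomial time. Otherwise some negation-free program with skeleton $S$ has an NP-complete answer problem (Theorem \ref{thm:main}). This is our main result. Its tractable side includes skeletons whose derivations insert and delete unboundedly many facts of the same relation.
\item Let $S$ be any skeleton, and allow programs to add arguments to its intensional predicates. If $S$ is {\em narrow}, all these programs execute their transactions in polynomial time. Otherwise one added argument gives NP-completeness. Narrowness is decidable (Theorem \ref{thm:narrow}).
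\end{itemize}

The closest earlier classifications concern directed subgraph homeomorphism \cite{FHW}, regular simple path queries \cite{MW,BBG} and regular trail queries \cite{MNT}. The criterion of Bagan, Bonifati and Groz \cite{BBG} asks whether the word between two loops can be skipped, and their algorithm exploits shortest paths. We borrow both ideas. Neither classification contains the other. Their automata may use one edge label in several transitions, while our setting raises two different difficulties. First, conflicting steps of a derivation need not pass through a common subgoal. Second, a recursive predicate can keep some arguments fixed for arbitrarily long while others change, so conflicts occur at several nested scales.

We handle these difficulties with a two-party protocol in which a prefix and a suffix of a derivation exchange a bounded number of constants. If the protocol accepts, the two halves are compatible or they contain a shorter derivation. The rectangle property of protocols \cite{KN} then lets us keep only polynomially many prefixes, in the manner of representative families \cite{Monien}.

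Section \ref{sec:lang} recalls U-Datalog and introduces skeletons. Section \ref{sec:linear} treats linear skeletons and Section \ref{sec:general} arbitrary ones. Section \ref{sec:concl} lists what remains open. All complexity statements concern data complexity.

\section{U-Datalog}\label{sec:lang}

\subsection{Syntax}

Constants come from a countably infinite universe, and there are no function symbols. A rule has the form
\[ H \leftarrow u_1,\ldots,u_s,\ Q,\ B_1,\ldots,B_t . \]
Here $H$ and the $B_i$ are intensional atoms. Each $u_i$ is an {\em update atom}, that is, an extensional atom with a sign $+$ or $-$. The {\em query component} $Q$ is a conjunction of extensional atoms and negated atoms. We assume that the equality constraints of \cite{BCG} have been solved, so atoms may contain constants and repeated variables. Programs are stratified.

\begin{defi}
The {\em skeleton} of a program is obtained by deleting the query components of its rules. It is {\em linear} if $t\le 1$ in every rule. The {\em free program} of a skeleton $S$ gives each rule $r$ of $S$ the query component $g_r(\tilde X)$, where $g_r$ is a new extensional predicate and $\tilde X$ lists the variables of $r$. \hfill$\Box$
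\end{defi}

\begin{ese}\label{ex:turn}
The following skeleton $S_1$ reverses the arcs of a walk:
\[ turn(X)\leftarrow -e(X,Y),\,+e(Y,X),\,turn(Y) \qquad\quad turn(X)\leftarrow \]
A query component decides which arcs may be followed and where the walk may stop. The skeleton $S_2$ requests the same updates, but lets the query component inspect two consecutive arcs:
\[ turn(X,Y)\leftarrow -e(X,Y),\,+e(Y,X),\,turn(Y,W) \qquad\quad turn(X,Y)\leftarrow \]
They will fall on different sides of the dichotomy. \hfill$\Diamond$
\end{ese}

\subsection{Semantics}

We use a ground formulation of the semantics of \cite{BCG}. A set of ground update atoms is {\em consistent} if it contains no pair $+x,-x$.

\begin{defi}
Let $\Gamma$ be a set of ground instances of rules of a skeleton $S$. A {\em derivation} of a ground atom $s$ from $\Gamma$ is a finite tree labelled by members of $\Gamma$, such that the root has head $s$ and each vertex has one child for each of its intensional body atoms, with that atom as head. We write $\Upd(T)$ for the set of update atoms of a derivation $T$. If this set is consistent, $T$ is a {\em solution} of $s$. The problem $\Sol(S)$ asks, given a finite $\Gamma$ and $s$, whether $s$ has a solution from $\Gamma$. \hfill$\Box$
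\end{defi}

$\Sol(S)$ is in NP: guess a consistent set of update atoms, keep the instances whose updates belong to it, and compute the least model.

Given a program, a database and an atomic goal, variables range over the constants that occur in them. The {\em marking phase} proceeds stratum by stratum. It takes for $\Gamma$ the skeletons of the rule instances whose query component is true, where a negated intensional atom is true if that atom has no solution. The {\em answers} are the ground instances of the goal that have a solution, and the {\em answer problem} asks whether a given ground goal has one. The {\em update phase} takes the union of $\Upd(T)$ over all solutions $T$ of all answers. It executes this set if it is consistent and aborts otherwise.

\begin{lemma}\label{lem:skel}
If $\Sol(S)$ is in $\mathrm P$, the answers of every stratified program with skeleton $S$ are computable in polynomial time. The answer problem of the free program of $S$ is equivalent to $\Sol(S)$.
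\end{lemma}

\begin{proof}
Each stratum needs polynomially many calls to $\Sol(S)$. A database for the free program is a list of ground rule instances.
\end{proof}

The next proposition explains why we classify skeletons. It uses inequality to dispose of malformed inputs, as Feder and Vardi did \cite{FV}.

\begin{proposition}\label{prop:rich}
Let $\Lambda\subseteq\{0,1\}^*$ be a nonempty language in $\mathrm{NP}$ whose words have length at least two. There is a negation-free program with a linear skeleton whose answer problem, for a fixed goal, is polynomial-time equivalent to $\Lambda$. Hence, if $\mathrm P\ne\mathrm{NP}$, some such problem is neither in $\mathrm P$ nor $\mathrm{NP}$-complete.
\end{proposition}

\begin{proof}
Use the relations $\mathit{first}$, $last$, $succ$, $bit_0$ and $bit_1$. Call a database malformed if it has two first elements, an element with two successors, a last element with a successor, or an element with both bits. Four rules derive the goal in these cases, with $X\ne Y$ expressed by $+d(X,Y),-d(X,X)$. Any other database has at most one $succ$-path from a first to a last element, and so spells at most one word.

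Fix a nondeterministic machine for $\Lambda$ whose computations on words of length $n\ge2$ fit in an $n^k\times n^k$ tableau. Address the cells by $2k$-tuples of elements of the path. After checking that the first element has a successor, a linear recursion steps through these tuples in lexicographic order. At each position it chooses a legal window, as in the Cook--Levin theorem, checking the first row against the bits and the last row for acceptance. It records that cell $\tilde c$ holds symbol $\sigma$ by $+cell_\sigma(\tilde c)$ together with $-cell_{\sigma'}(\tilde c)$ for all $\sigma'\ne\sigma$. Consistency says exactly that overlapping windows agree. So the goal has a solution if and only if the database is malformed or spells a word of $\Lambda$. This gives both reductions, and the last claim follows from Ladner's theorem \cite{Ladner}.
\end{proof}

\subsection{Supports and colours}

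Fix a skeleton $S$. We write $\supp(o)$ for the set of constants that occur in a ground object $o$, and we let $w$ bound its size for rule instances. The object is {\em $X$-supported} if $\supp(o)\subseteq X$. For a set $L$ of update atoms, $L|X$ is the set of its $X$-supported members. A {\em base} is a finite set of constants containing those of $S$. A map on constants that fixes a base pointwise sends rule instances to rule instances.

\begin{defi}\label{def:colour}
Let $Z$ be a base and $L$ a set of update atoms. Ground intensional atoms $u,v$ have the same {\em $(Z,L)$-colour} if there is a bijection $\theta:Z\cup\supp(u)\to Z\cup\supp(v)$ that fixes $Z$ pointwise, sends $u$ to $v$, and sends $L|(Z\cup\supp(u))$ onto $L|(Z\cup\supp(v))$. \hfill$\Box$
\end{defi}

The number of colours is bounded by a computable function of $S$ and $|Z|$.

\section{Linear skeletons}\label{sec:linear}

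In this section $S$ is linear, and we view its ground instances as a directed multigraph. The {\em nodes} are the ground intensional atoms and a sink $\top$ with empty support. An instance is an {\em edge} from its head to its intensional body atom, or to $\top$ if it has none. A solution of $s$ is then a consistent walk from $s$ to $\top$. A {\em path} is a walk without repeated nodes, and every consistent walk contains a consistent path with the same ends. Two edges {\em conflict} if one inserts an atom that the other deletes. In unions and inclusions, walks are treated as sets of edges.

\subsection{Switches}

\begin{defi}
Let $\rho,\rho'$ be consistent walks. A {\em shortcut} for $(\rho,\rho')$ is a consistent walk in $\rho\cup\rho'$ from the first node of $\rho$ to the last node of $\rho'$. The pair is {\em benign} if $\rho\cup\rho'$ is consistent or the pair has a shortcut. \hfill$\Box$
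\end{defi}

Hardness will come from a pair that is not benign and whose two members can be repeated independently. We first say what repetition requires.

\begin{defi}
Let $Z$ be a base. A {\em $Z$-pump} is a path $P=p_0\,p_1\,\pi\,p_2\,p_3$ together with a consistent set $L\supseteq\Upd(P)$ satisfying the conditions below. Here $\lambda=p_1\pi p_2$ leads from $u$ to $v$, $U=\supp(u)\setminus Z$ and $V=\supp(v)\setminus Z$.
\begin{itemize}
\item[(P1)] Both ends of $P$ are $Z$-supported, no node of $\lambda$ is, and $\pi$ has at least one edge.
\item[(P2)] $u$ and $v$ have the same $(Z,L)$-colour.
\item[(P3)] $\supp(p_0)\cap\supp(\lambda p_3)\subseteq Z\cup U$ and $\supp(p_0\lambda)\cap\supp(p_3)\subseteq Z\cup V$. No constant of $U$ occurs in $\pi p_2p_3$, and no constant of $V$ occurs in $p_0p_1\pi$.
\end{itemize}
We call $\pi$ the {\em core} of the pump. \hfill$\Box$
\end{defi}

\begin{defi}
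A {\em switch} consists of a base $Z$, a $Z$-pump $(P,L)$ from a node $s$ to a node $m$, and a $Z$-pump $(P',L')$ from $m$ to $\top$, with cores $\pi$ and $\pi'$, such that the following hold.
\begin{itemize}
\item[(S1)] $L|Z\cup L'|Z$ is consistent. Every constant outside $Z$ that occurs in both $P$ and $P'$ occurs in both cores.
\item[(S2)] Every common node of $P$ and $P'$, other than $m$, is an inner node of both cores. If an edge of $P$ conflicts with an edge of $P'$, the first is in $\pi$ and the second in $\pi'$.
\item[(S3)] The pair $(\pi,\pi')$ is not benign. \hfill$\Box$
\end{itemize}
\end{defi}

\begin{theorem}\label{thm:main}
Let $S$ be a linear skeleton.
\begin{enumerate}
\item If $S$ has a switch, then $\Sol(S)$ is $\mathrm{NP}$-complete, and so is the answer problem of the free program of $S$.
\item If $S$ has no switch, then $\Sol(S)$ is in $\mathrm P$, and the answers of every stratified program with skeleton $S$ are computable in polynomial time.
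\end{enumerate}
\end{theorem}

\begin{ese}
In the skeleton $S_1$ of Example \ref{ex:turn}, two consistent edges conflict only if they join the same two nodes in opposite directions. If two cores $\pi,\pi'$ conflict, follow $\pi$ up to its first node on $\pi'$ and continue along $\pi'$. This is a shortcut, so $S_1$ has no switch.

For $S_2$, take two long sequences of constants, each without repetitions, such that the second begins with the pair that ends the first. Let them share just two other constants, which occur consecutively as $a,b$ in the middle of the first and as $b,a$ in the middle of the second. Consecutive pairs give the nodes of paths $P$ and $P'$, and we end $P'$ with an edge to $\top$. Put $Z=\supp(s)\cup\supp(m)$, $L=\Upd(P)$ and $L'=\Upd(P')$. Take as cores the edges leaving $turn(a,b)$ and $turn(b,a)$, and as $p_1,p_2$ the two edges on either side. The cores conflict and have no common node, so this is a switch. \hfill$\Diamond$
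\end{ese}

By Lemma \ref{lem:skel} it suffices to prove the claims about $\Sol(S)$.

\subsection{Skeletons with a switch}

Although the cores conflict, their union might still contain compatible routes between the two pairs of ends. We remove this possibility first.

\begin{lemma}\label{lem:K}
Given a switch, there is $K\subseteq\pi\cup\pi'$ that contains a consistent path with the ends of $\pi$ and a consistent path with the ends of $\pi'$, but no two such paths with a consistent union.
\end{lemma}

\begin{proof}
Consider the pairs $(\sigma,\sigma')$ of consistent paths in $\pi\cup\pi'$ that have the ends of $\pi$ and $\pi'$ respectively and whose union is inconsistent. The pair $(\pi,\pi')$ is one. Choose one with a minimal union $K$.

Suppose that $\rho,\rho'\subseteq K$ are paths with these ends and that $\rho\cup\rho'$ is consistent. If $\sigma\cup\rho'$ were consistent, then $\sigma$ and $\rho'$ would have no common node, since there is no shortcut. Then $\rho'$ would use only edges of $\sigma'$ and hence equal $\sigma'$, a contradiction. So $\sigma\cup\rho'$ is inconsistent, and by minimality $\rho'\supseteq\sigma'\setminus\sigma$. In the same way $\rho\supseteq\sigma\setminus\sigma'$. But some edge of $\sigma\setminus\sigma'$ conflicts with some edge of $\sigma'\setminus\sigma$, so $\rho\cup\rho'$ is inconsistent after all.
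\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
We reduce from satisfiability. Take a formula with variables $x_1,\ldots,x_n$ and nonempty clauses $C_1,\ldots,C_k$, in which each of the $2n$ literals occurs. Primed symbols refer to the second pump, and $\theta,\theta'$ are the bijections given by (P2).

{\em Construction.} We form two directed multigraphs, called tracks, whose vertices are called ports. The first track has ports $a_0,\ldots,a_n$, with two internally disjoint branches from $a_{i-1}$ to $a_i$, one for each truth value of $x_i$. A branch has one arc for each occurrence of the literal that its truth value falsifies. The second track has ports $c_0,\ldots,c_k$, with one arc from $c_{j-1}$ to $c_j$ for each occurrence in $C_j$. Thus each occurrence has one arc in each track.

For each port $q$ of the first track, let $\iota_q$ fix $Z$ and send $U$ injectively to new constants, the constants of $q$. Do the same for the second track with $U'$. Let an occurrence $o$ have the arcs $(q,r)$ and $(q',r')$. Define $h_o$ on $Z\cup\supp(\lambda)\cup\supp(\lambda')$ as the identity on $Z$ and as
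\[ \iota_q \text{ on } U,\qquad \iota_r\theta^{-1}\text{ on } V,\qquad \iota_{q'}\text{ on } U',\qquad \iota_{r'}\theta'^{-1}\text{ on } V'. \]
It sends the other constants to distinct new constants, private to $o$. By (P3) and (S1), the sets $U,V,U',V'$ are pairwise disjoint, and each occurs in only one pump and in neither core. In particular $h_o$ is well defined and injective.

We attach $h_o(p_1)$, $h_o(p_2)$, $h_o(p_1')$, $h_o(p_2')$ at the ports $q,r,q',r'$ respectively. We also attach one copy each of $p_0,p_3,p_0',p_3'$ at $a_0,a_n,c_0,c_k$. In these four copies $U,V,U',V'$ are renamed in the same manner, and the other constants outside $Z$ become private to the copy. The {\em junction} of a port is the union of the paths attached at it. The junctions of $a_n$ and $c_0$ both contain $m$ and count as a single junction $M$. The {\em gadget} of $o$ is $h_o(K)$, with $K$ from Lemma \ref{lem:K}. Let $\Gamma$ be the union of all junctions and gadgets. It is computable in polynomial time and has two properties.

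{\em (a) Distinct junctions have no common node, and neither have distinct gadgets. A gadget meets the junctions only in the images of the four ends of the cores, each in the junction of the corresponding port.}

A node with a constant private to $o$ occurs only in $h_o(\lambda\cup\lambda')$. There the claim follows from (S2) and the fact that $P$ and $P'$ are paths. By (P1), every node of a gadget is of this kind. A node with a constant of a port, or with a constant private to one of the four end copies, lies in only one junction. All other nodes are $Z$-supported. They are nodes of $p_0,p_3,p_0',p_3'$, and $m$ is the only node on two of these paths.

{\em (b) Conflicting edges of $\Gamma$ belong to the same gadget.}

Let $x$ be the atom in conflict. If $x$ has a constant private to $o$, the claim follows from (S2). It cannot have a constant private to an end copy, since that copy is consistent. Otherwise $x$ is supported by $Z$ and the constants of at most one port, because no edge has constants of two ports. If $x$ has a constant of a port $q$ of the first track, then by (P2) both $+x$ and $-x$ lie in the consistent set $\iota_q(L|(Z\cup U))$, which is impossible. The second track is treated alike. If $x$ is $Z$-supported, we contradict (S1).

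{\em Correctness.} Given a satisfying assignment, follow its branches in the first track and a true occurrence of each clause in the second. No gadget is used twice. By Lemma \ref{lem:K} and (b), this gives a solution of $s$.

Conversely, take a solution of $s$. By (S2), the first nodes of the cores have no incoming edge in $K$, and their last nodes have no outgoing edge in $K$. By (a), the solution therefore passes between junctions only by crossing a gadget from a first node to a last node. By (S3), no crossing leads from the first node of $\pi$ to the last node of $\pi'$. Hence, until it first reaches $M$, the solution follows the first track from $a_0$ to $a_n$, and this selects a truth assignment. After its last visit to $M$ it cannot return to the first track, from which $\top$ is reached only through $M$. So it follows the second track and selects an occurrence in each clause. By Lemma \ref{lem:K}, no selected occurrence lies on a selected branch. The assignment thus satisfies the formula.
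\end{proof}

\subsection{Skeletons without a switch}

\subsubsection{Cutting paths}

Benignity can be checked piece by piece.

\begin{lemma}\label{lem:comp}
Let $\rho=\rho_1\cdots\rho_k$ and $\rho'=\rho'_1\cdots\rho'_l$ be consistent walks. If every pair $(\rho_i,\rho'_j)$ is benign, so is $(\rho,\rho')$.
\end{lemma}

\begin{proof}
Suppose that $\rho\cup\rho'$ is inconsistent. Let $i$ be least such that $\rho_i$ conflicts with $\rho'$, and let $j$ be greatest such that $\rho_i$ conflicts with $\rho'_j$. Let $\sigma$ be a shortcut for $(\rho_i,\rho'_j)$. The edges before $\rho_i$ conflict with nothing in $\rho\cup\rho'$. The edges after $\rho'_j$ conflict with nothing in $\rho_1\cdots\rho_i$ or in $\rho'$. So $\rho_1\cdots\rho_{i-1}\,\sigma\,\rho'_{j+1}\cdots\rho'_l$ is a shortcut.
\end{proof}

\begin{defi}
A path {\em carries} a constant if the constant occurs in all its nodes. Let $A$ be a consistent path and $Z$ a base. A subpath $\pi$ with at least one edge is {\em $Z$-deep in $A$} if $A=p_0p_1\pi p_2p_3$, where no node of $p_1\pi p_2$ is $Z$-supported, the ends of $p_1\pi p_2$ have the same $(Z,\Upd(A))$-colour, and neither $p_1$ nor $p_2$ carries a constant outside $Z$. \hfill$\Box$
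\end{defi}

\begin{lemma}\label{lem:cut}
Every subpath $\rho$ of a consistent path $A$ can be cut into pieces, each of which is a single edge, or carries a constant outside $Z$, or is $Z$-deep in $A$. The number of pieces is bounded in terms of $S$ and $|Z|$. For bounded $|Z|$ they can be computed in polynomial time.
\end{lemma}

\begin{proof}
There are boundedly many $Z$-supported nodes, and each occurs at most once on $\rho$. Make the edges incident to them pieces. Boundedly many subpaths remain, and they have no $Z$-supported nodes.

Take one of them, and repeatedly remove its shortest prefix that carries no constant outside $Z$. Call these prefixes stages. What remains at the end carries a constant outside $Z$. A stage can be cut into at most two admissible pieces, namely its last edge and the rest.

Let $v_0,\ldots,v_t$ be the ends of the stages. Starting with $i=0$, let $j$ be the last index such that $v_j$ has the colour of $v_i$. If $j\ge i+3$, the part from $v_{i+1}$ to $v_{j-1}$ is $Z$-deep, and we make it one piece. Continue with $i=j+1$. Each colour is treated at most once and leaves at most three stages outside the deep pieces. Cut these stages as above.
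\end{proof}

The next lemma is the only place where the absence of switches is used. Let $A$ be a path from $s$ to $m$ and $C$ a path from $m$ to $\top$. We say that they {\em agree on $X$} if $\Upd(A)|X\cup\Upd(C)|X$ is consistent and they have no common $X$-supported node other than $m$.

\begin{lemma}\label{lem:deep}
Suppose that $S$ has no switch. Let $A$ and $C$ be consistent paths as above, with $s$ and $m$ supported by the base $Z$. Let $\pi$ be $Z$-deep in $A$ and $\pi'$ be $Z$-deep in $C$. Let $X$ consist of $Z$ and the constants of the four end nodes of $\pi$ and $\pi'$. If $A$ and $C$ agree on $X$, then $(\pi,\pi')$ is benign.
\end{lemma}

\begin{proof}
Write a path as the alternating sequence of its nodes and edges. A {\em life} of a constant is a maximal interval of this sequence in all of whose members the constant occurs. An edge contains the constants of both its ends. Hence renaming a constant outside $Z$ throughout one life produces a walk again.

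For each constant outside $Z$, rename each of its lives in $A$ that does not meet $\pi$, and each of its lives in $C$ that does not meet $\pi'$. Use a different new constant for every life. Call the results $P$ and $P'$, and let $h$ be the map that undoes the renaming. Since $h(P)=A$ and $h(P')=C$, both are consistent paths. They contain $\pi$ and $\pi'$ unchanged, and they inherit the factorizations that witness deepness. Let $L$ consist of the update atoms over $Z\cup\supp(P)$ that $h$ sends into $\Upd(A)$, and define $L'$ likewise. These sets are consistent and contain $\Upd(P)$ and $\Upd(P')$ respectively.

We check that $(P,L)$ is a $Z$-pump; the same argument applies to $(P',L')$. Condition (P1) is inherited from $A$. So is (P2), since $h$ is injective on $Z\cup\supp(y)$ for every node $y$. For (P3), observe the following.
\begin{itemize}
\item[$(*)$] An old constant outside $Z$ that still occurs in $p_0p_1$ occurs in every position from there to the first node of $\pi$. The symmetric statement holds for $p_2p_3$ and the last node of $\pi$.
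\end{itemize}
As $p_1$ carries no constant outside $Z$, all constants of $p_0$ outside $Z$ are new, including those of $U$. Each of them occupies an interval that lies before $\pi$, and if it also occurs in $\lambda$ then it occurs in $u$. This is half of (P3), and the other half is symmetric.

We have $L|Z=\Upd(A)|Z$ and $L'|Z=\Upd(C)|Z$, so their union is consistent. A constant outside $Z$ that is common to $P$ and $P'$ is old, so it occurs in both cores. Thus (S1) holds.

A common node of $P$ and $P'$ contains no new constant, so it is a common node of $A$ and $C$. If it is not an inner node of both cores, it is $X$-supported by $(*)$, and hence it is $m$. Similarly, an atom on which $P$ and $P'$ conflict is one on which $A$ and $C$ conflict. If one of the two edges lay outside its core, the atom would be $X$-supported by $(*)$, contrary to the agreement on $X$. Thus (S2) holds.

Since there is no switch, (S3) fails.
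\end{proof}

\subsubsection{Comparing a prefix with a suffix}

We consider deterministic protocols between two players, Alice and Bob, each of whom holds a private input. The sequence of messages is the {\em transcript}, and it determines whether the protocol accepts. We call a protocol {\em bounded} if Alice computes her messages in polynomial time and the length of the transcript is bounded in terms of $S$. Here each constant counts as one symbol, and there are finitely many other symbols. For a given $\Gamma$, there are then polynomially many strings that can be transcripts.

An input of Alice {\em conforms} to such a string $\tau$ if each of her messages in $\tau$ is the one she would send after the preceding messages. This can be tested in polynomial time. Induction on the messages gives the rectangle property:
\begin{itemize}
\item[(R)] If $\tau$ is the transcript on inputs $(A,C)$ and $A'$ conforms to $\tau$, then $\tau$ is the transcript on $(A',C)$.
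\end{itemize}

\begin{lemma}\label{lem:prot}
Let Alice hold a consistent path $A$ from $s$ to $m$, and Bob a consistent path $C$ from $m$ to $\top$, with $s$ and $m$ known to both. There is a bounded protocol with the following properties.
\begin{enumerate}
\item If $AC$ is a consistent path, it accepts.
\item If it accepts and $S$ has no switch, then $(A,C)$ is benign.
\end{enumerate}
\end{lemma}

\begin{proof}
The procedure $Check(\rho,\rho',Z)$ takes a subpath $\rho$ of $A$ known to Alice, a subpath $\rho'$ of $C$ known to Bob, and a base $Z$ known to both. The protocol runs $Check(A,C,Z_0)$, where $Z_0$ consists of the constants of $S$, $s$ and $m$. It accepts if no call rejects.

In a call, each player cuts his or her subpath by Lemma \ref{lem:cut} and announces the kind of each piece. For a single edge the player also announces the edge, for a carrying piece one constant outside $Z$ that it carries, and for a deep piece its two end nodes. They then treat all pairs of pieces, one from each player, in a fixed order.
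\begin{itemize}
\item If one piece is a single edge, the other player says whether his or her piece conflicts with it. If so, they reject.
\item Otherwise, if a piece was announced as carrying $a\notin Z$, they call $Check$ on the two pieces with base $Z\cup\{a\}$.
\item Otherwise both pieces are deep. They form $X$ as in Lemma \ref{lem:deep} and exchange the $X$-supported nodes and updates of the whole of $A$ and $C$. They reject unless $A$ and $C$ agree on $X$.
\end{itemize}

Consider the number of constants of $Z$ carried by $\rho$ plus the number carried by $\rho'$. It is at most $2w$. It grows in every recursive call, because a piece carries whatever the whole subpath carries, and one of the two pieces also carries $a$. So the recursion has depth at most $2w$. It follows that $|Z|$, the number of calls and the length of the transcript are bounded.

If $AC$ is a consistent path, no test fails, which proves (1). For (2) we show that $(\rho,\rho')$ is benign in every call, starting with the innermost calls. Each pair of pieces is benign: in the first case because its union is consistent, in the second by induction, and in the third by Lemma \ref{lem:deep}. Now apply Lemma \ref{lem:comp}.
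\end{proof}

\subsubsection{The algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Given $\Gamma$ and $s$, we compute families $F_0,\ldots,F_{|\Gamma|}$, where $F_i$ consists of consistent paths of length $i$ that start at $s$. The family $F_0$ contains the empty path. The {\em candidates} for $F_{i+1}$ are the consistent paths obtained by adding an edge of $\Gamma$ to a member of $F_i$. For each node $m$ and each possible transcript $\tau$ of the protocol of Lemma \ref{lem:prot}, we put into $F_{i+1}$ one candidate that ends at $m$ and conforms to $\tau$, if there is one. We accept if some stored path ends at $\top$. The families have polynomial size, so this takes polynomial time. A stored path that ends at $\top$ is a solution.

Suppose that a solution exists, and let $\ell$ be the least length of one. Every solution of length $\ell$ is a path, so $\ell\le|\Gamma|$. We show by induction on $i\le\ell$ that some solution of length $\ell$ has its prefix of length $i$ in $F_i$. This is clear for $i=0$.

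Let it hold for $i<\ell$, and write that solution as $AC$ with $A$ of length $i+1$. Then $A$ is a candidate, and the transcript $\tau$ on $(A,C)$ is accepting. So $F_{i+1}$ contains a path $A'$ that ends where $A$ does and conforms to $\tau$. By (R) the protocol accepts $(A',C)$, and hence this pair is benign.

If $A'\cup C$ were inconsistent, it would contain a consistent path from $s$ to $\top$. That path would omit at least one edge of $A'\cup C$ and so be shorter than $\ell$, which is impossible. Therefore $A'C$ is a solution of length $\ell$, and the induction is complete. The case $i=\ell$ shows that the algorithm accepts.
\end{proof}

The algorithm can be built from any linear skeleton, without knowing whether it has a switch. It always runs in polynomial time, with an exponent that depends on $S$, and it never accepts wrongly. By Theorem \ref{thm:main}, if it ever misses a solution then $\Sol(S)$ is NP-complete.

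\section{Arbitrary skeletons}\label{sec:general}

Shortcuts exist only because different parts of a derivation can meet in the same subgoal. A program can prevent this by passing an additional argument. If we ask for tractability that survives such additions, we can treat nonlinear rules and the update phase as well.

\begin{defi}
A skeleton {\em extends} $S$ if erasing some argument positions (possibly none) of its intensional predicates gives $S$. The extension $S^+$ adds one position to each intensional predicate, filled in each rule with distinct new variables. \hfill$\Box$
\end{defi}

The criterion uses sunflowers, and the greedy step in its proof is that of Erd\H{o}s and Rado \cite{ER}.

\begin{defi}
A {\em pattern} is an extensional atom whose arguments are constants and variables. A {\em match} of the pattern replaces distinct variables by distinct constants that occur neither in the pattern nor in $S$. These constants form the {\em petal} of the match. An {\em $N$-sunflower} is a set of $N$ matches of one nonground pattern with pairwise disjoint petals.

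A solution is {\em $N$-wide} if it inserts all members of an $N$-sunflower and deletes all members of an $N$-sunflower of the same pattern. The skeleton $S$ is {\em narrow} if, for some $N$, no solution built from instances of $S$ is $N$-wide. \hfill$\Box$
\end{defi}

\begin{ese}
Every derivation of the employee program used as the running example of \cite{BCG} contains at most one insertion, so its skeleton is narrow. The skeleton $S_1$ of Example \ref{ex:turn} is not narrow, although it has no switch. \hfill$\Diamond$
\end{ese}

\begin{theorem}\label{thm:narrow}
Let $S$ be any skeleton.
\begin{enumerate}
\item If $S$ is narrow, then for every stratified program whose skeleton extends $S$, the answers, the set of gathered updates and the outcome of the update phase are computable in polynomial time.
\item If $S$ is not narrow, then $\Sol(S^+)$ is $\mathrm{NP}$-complete.
\item It is decidable whether $S$ is narrow.
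\end{enumerate}
\end{theorem}

\begin{proof}
(1) Erasing arguments turns a solution into a solution with the same updates. So extensions of $S$ are narrow, and we may assume that the program has skeleton $S$. Let $N$ witness narrowness.

Let Alice and Bob hold consistent sets $L$ and $L'$ of update atoms. Up to the names of variables there are finitely many patterns that use only predicates and constants of $S$, and every updated atom matches one of them. For each such pattern and each sign, the players compare Alice's matches of that sign with Bob's matches of the opposite sign.
\begin{itemize}
\item If the pattern is ground, they reject if both have it.
\item Otherwise each greedily collects matches with disjoint petals, stopping at $N$. If both reach $N$, they reject. If not, a player who fell short announces the constants of the collected petals. Every match held by that player has one of them in its petal. They repeat the comparison for all patterns obtained by substituting an announced constant for a variable.
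\end{itemize}
Each recursive step removes a variable, so this protocol is bounded. If it accepts, $L\cup L'$ is consistent. By narrowness, it accepts whenever $L\cup L'$ is the update set of a solution.

Fix $\Gamma$ and an update atom $u$. A {\em key} of a set $L$ is a possible transcript to which $L$ conforms, together with the truth value of $u\in L$. For each ground intensional atom $v$ of $\Gamma$ we maintain a family $F_v$ of update sets of solutions of $v$, initially empty. Take an instance with head $v$ and, for each of its intensional body atoms, a member of the corresponding family. Let $L$ be the union of these members with the updates of the instance. If $L$ is consistent and has a key that no member of $F_v$ has, add $L$ to $F_v$. There are polynomially many keys, so this process saturates in polynomial time.

We claim that in any solution, any subtree with head $v$ can be replaced by a solution of $v$ whose update set is in $F_v$, preserving both consistency and whether $u$ occurs in the subtree. Argue by induction on the height of the subtree. First replace its immediate subtrees, one at a time. The resulting update set $L$ has been considered by the algorithm. Let $\tau$ be the accepting transcript of $L$ against the updates of the rest of the solution. Some member of $F_v$ conforms to $\tau$ and agrees with $L$ on $u$. By (R) it is consistent with the rest of the solution, which proves the claim.

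We can thus decide whether an atom has a solution, and whether it has one containing $u$. Doing so stratum by stratum, and for each $u$ in $\Gamma$, gives the answers and the gathered updates. These determine the outcome.

\medskip
(2) Take an $N_0$-wide solution $T$ of an atom $s$, where $N_0$ is chosen below. Let $Z$ consist of the constants of $S$, of the pattern and of $s$; its size is bounded in terms of $S$. Give each vertex the $(Z,\Upd(T))$-colour of its head, and let $c$ bound the number of colours. A {\em loop} is the subtree at a vertex, minus the subtree at a proper descendant of the same colour. The heads of these two vertices are its {\em boundary atoms}.

For each member of the inserted sunflower, put a mark on one vertex that inserts it. Descend from the root, always to a child whose subtree has the most marks. If $b\ge1$ bounds the length of rule bodies, a count of $t$ marks falls to no less than $(t-b)/b$ in one step. So there is an $N_0$, computable from $S$, for which the count strictly falls at least $c(2w+2)$ times. Among the vertices just before a fall, $2w+2$ have the same colour. The loop $\lambda$ between the first and the last of them has at least $2w+1$ marks. Its boundary atoms contain at most $2w$ constants. So $\lambda$ inserts a match whose petal avoids both boundary atoms. By first discarding the at most $w$ members whose petals meet $Z$, we may assume that the petal avoids $Z$ too. In the same way we find a loop $\lambda'$ that deletes such a match.

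Cut $T$ just above the top vertices of $\lambda$ and $\lambda'$, and insert there any number of consecutive copies of $\lambda$ and of $\lambda'$ respectively. Call these copies {\em slots}. Going downwards, rename each part injectively, fixing $Z$, so that its top atom equals the atom required by the part above it and all its other constants outside $Z$ are new. Equality of colours makes this possible, and the result is a derivation $T^*$ of $s$.

This derivation is consistent. Indeed, each part comes with a renamed copy of $\Upd(T)$. By Definition \ref{def:colour}, the copies of adjacent parts agree on the atoms supported by $Z$ and their common boundary atom. An atom updated in two parts is supported in this way at every boundary between them, so it has the same sign in both. Moreover, the chosen petal of a slot occurs in no other part.

Now take a formula in conjunctive normal form with nonempty clauses. Use one $\lambda$-slot for each literal occurrence $o$, with the slots of each variable consecutive, and one $\lambda'$-slot for each clause. Let $t_o$ be the petal of the slot of $o$. This slot has a {\em tied} variant, which keeps $t_o$, and a {\em free} variant, in which $t_o$ is renamed to new constants. The slot of a clause has one variant for each occurrence $o$ in the clause, in which its petal is renamed to $t_o$, variable by variable.

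Choose a variant of each slot. If for some $o$ we choose both the tied variant and the clause variant of $o$, the same atom is inserted and deleted. Otherwise we obtain an injective renaming of $T^*$, which is consistent.

It remains to restrict the choices by means of the added argument of $S^+$. The group of slots of a variable gets two versions, one for each truth value. A version uses the tied variants exactly for the occurrences that its truth value falsifies. The versions of a clause slot are its variants. Give each vertex of each version, and each vertex outside the slots, its own constant in the added position, except that alternative versions share the constants at their top and bottom boundaries. Let $\Gamma$ consist of the resulting instances of $S^+$. Its size is linear in that of the formula. The derivations of the root atom from $\Gamma$ correspond to the choices of a truth assignment and of one occurrence in each clause. Such a derivation is consistent exactly when all chosen occurrences are true. This reduces satisfiability to $\Sol(S^+)$.

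\medskip
(3) With $N$ slots of each kind, $T^*$ is $N$-wide. So $S$ is narrow if and only if no solution is $N_0$-wide. Since $|Z|$ is bounded, we may fix $Z$ in advance. Take an $N_0$-wide solution and a constant outside $Z$. Link its occurrences in a vertex and in a child of that vertex whenever it occurs in the head of the child. Renaming the resulting connected components apart, for every such constant, leaves an $N_0$-wide solution.

A derivation of this form is determined up to renaming by a tree over a finite alphabet, in which each vertex is labelled by its rule instance up to renaming outside $Z$. Two argument positions hold the same constant exactly when they hold the same element of $Z$, or are connected through links and equalities within labels. This relation is definable in monadic second-order logic. Hence so is being an $N_0$-wide solution for a pattern with constants in $Z$. Satisfiability of monadic second-order sentences over finite labelled trees is decidable \cite{TW}.
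\end{proof}

In the hard cases of both theorems, executing a transaction of the free program is NP-hard as well. Indeed, a goal has a solution exactly when the transaction aborts or returns an answer.

\section{Concluding remarks}\label{sec:concl}

For linear skeletons, the consistency test of U-Datalog is hard for one reason only, assuming $\mathrm P\ne\mathrm{NP}$: two repeatable parts of a derivation conflict, and the conflict offers no shortcut. In all other cases the answers are computable in polynomial time, whatever query components and stratified negation are added.

Three questions remain open. First, a switch is a finite object that can be checked, so its existence is semi-decidable, but we have no bound on its size. Second, Theorem \ref{thm:main} concerns answers. A shortcut may skip an update, so the theorem does not determine the complexity of the update phase for skeletons that have no switch and are not narrow. Third, we do not know whether $\Sol(S)$ has a dichotomy for nonlinear $S$. There a conflict can also be resolved by sharing a subderivation, and this need not make the derivation tree smaller.

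\end{document}
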